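# On the minimax rate for locating a non-smooth peak, with and without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mode of a bounded Lipschitz density on $\mathbb R^d$ which falls off at least quadratically from its maximum and has a one-sided Taylor expansion of order $s>2$, uniformly along the rays from the mode. The peak may be smooth, or it may be a kink, a straight ridge or a cone of unknown profile. Suppose that the mode lies in a fixed cube, that the constant bounding the class is large enough, and that the slopes in opposite directions differ by at most $a\in[0,\infty]$. We prove that the minimax risk is then of exact order
$$\min\{a+n^{-(s-1)/(2s+d)},\ n^{-s/((d+3)s+2d)}\}.$$
First-order symmetry therefore gives the rate of a smooth peak. Without symmetry, the exponent stays below $1/(d+3)$ however large $s$ is.

*AMS subject classification:* 62G05, 62G07, 62C20

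*Key words and phrases:* mode, non-smooth peaks, minimax rate, local symmetry, one-sided kernels, testing for symmetry

## 1 Introduction

The theory of mode estimation at a smooth peak goes back to Parzen (1962), Eddy (1980) and Romano (1988). If a density on $\mathbb R^d$ has smoothness $s>2$ and a nonsingular Hessian at its mode $\theta$, the optimal rate is $n^{-(s-1)/(2s+d)}$ (Tsybakov, 1990; see Klemelä, 2005, for adaptation).

Non-smooth peaks were studied by Ehm (1996) and Herrmann and Ziegler (2004). Under the two-sided condition $f(\theta)-f(x)\asymp|x-\theta|^\beta$, Arias-Castro, Qiao and Zheng (2022) found the minimax rate $n^{-1/(2\beta+d)}$, and Paul and Kuchibhotla (2025) gave nearly matching confidence intervals for $d=1$. These two results do not use smoothness on the flanks of the peak. Change-point methods do use it. They locate a univariate kink at the rate $n^{-s/(2s+1)}$, provided that its size is bounded away from zero (Goldenshluger, Tsybakov and Zeevi, 2006; Cheng and Raimondo, 2008; Bengs and Holzmann, 2019). The instance-wise results of Compton and Valiant (2025) and Wang and Gao (2026) for an unknown density require it to be symmetric on the whole line.

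Ziegler (2003) proposed to treat smooth and kinked peaks together, assuming smooth flanks and symmetry up to second order at $\theta$. He argued that his kernel estimator needs this symmetry, and left open how to correct for an asymmetric kink. This raises the question whether the symmetry is needed by one estimator or by the problem itself.

We answer this question in every dimension. For the class of section 2, in which opposite slopes at the mode differ by at most $a$, the minimax risk is of exact order
$$r_n(a)=\min\{a+n^{-(s-1)/(2s+d)},\ \delta\},\qquad \delta=n^{-s/((d+3)s+2d)}.\tag{1}$$
Symmetry of first order thus suffices for the classical rate, and no estimator can make up for its absence. For $d=1$ and $s=3$, the exponent is $3/7$ at a kink of fixed size, $2/7$ over smooth or symmetric peaks, and only $3/14$ over all peaks. The hardest peaks are faint kinks, which for $d\ge2$ sit on a sharp ridge. To our knowledge the rate $\delta$ is new even for $d=1$.

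Our starting point is the estimator
$$\theta_n=\arg\max_y\ \min_e f_n(y;K_e),\tag{2}$$
where $f_n(y;K_e)$ extrapolates the density to $y$ from a thin cone in the direction $e$. At $y=\theta$ all directions give the correct height. At any other point, at least the direction pointing away from $\theta$ does. One-sided kernels are familiar from change-point analysis (Müller, 1992), and sectorial ones from image processing (Katkovnik, Egiazarian and Astola, 2006). For $d\geq 2$ our bound for (2) loses a logarithm, and a second family of kernels is used to remove it.

Section 2 states the assumptions. Section 3 proves the upper bound without symmetry. Section 4 treats nearly symmetric peaks and the lower bounds, and arrives at the theorem. Section 5 gives the consequences for tests and confidence regions.

## 2 Assumptions

Fix $d\ge1$, $s>2$ and $L,b>0$, and put $m=\lceil s\rceil-1\geq 2$. The constants $c,C$ and those in $O(\cdot)$ depend only on $d,s,L,b$, and $n$ exceeds a bound depending on the same quantities. A function $A$ is *homogeneous of degree $j$* if $A(tx)=t^jA(x)$ for all $t>0$. We observe independent $X_1,\dots,X_n$ with density $f$ and write
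$$g(x)=f(\theta)-f(\theta+x).$$

**Assumption $\mathcal F$.** We have $\theta\in[-1,1]^d$ and
$$f\le L,\qquad |f(x)-f(y)|\le L|x-y|,\tag{3}$$
$$g(x)\ge b\min(|x|^2,1),\tag{4}$$
$$\Big|g(x)-\sum_{j=1}^mA_j(x)\Big|\le L|x|^s\quad\text{for }|x|\le1,\tag{5}$$
where $A_j$ is homogeneous of degree $j$ and $|A_j(x)|\le L|x|^j$.

We denote by $\mathcal F(a)$ the class of these densities for which
$$|A_1(u)-A_1(-u)|\le a\quad\text{for all }|u|=1.\tag{6}$$
Thus $\mathcal F(\infty)$ carries no symmetry condition.

**Remarks** (a) For $d=1$, (5) is a pair of one-sided Taylor expansions. Near the mode, Ziegler's conditions give (5) with $2<s\le3$, and (6) with $a=0$.

(b) Condition (5) holds, with a suitable $L$, if $f(x)=G(x,N(x-\theta))$ with $G$ smooth and $N$ Lipschitz and homogeneous of degree one. For instance, $N$ may be an unknown seminorm. Cusps of infinite slope are not covered, and neither in general are curved ridges.

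(c) Since $A_1(x)=\lim_{t\downarrow0}g(tx)/t$, the function $A_1$ is nonnegative and $L$-Lipschitz.

**Assumption $\mathcal K$.** The function $k$ is a polynomial on $[1,2]$, vanishes elsewhere, and satisfies
$$\int k(t)\,dt=1,\qquad\int t^jk(t)\,dt=0\quad(1\le j\le m).\tag{7}$$

**Assumption $\mathcal H$.** With $\delta$ from (1), the bandwidth is $h=\delta^{2/s}$. Putting $V_0=h^d\delta^{d-1}$, we have
$$h^s=\delta^2,\qquad nV_0=\delta^{-4},\qquad \delta/h\le n^{-c}.\tag{8}$$

Let $k_h(t)=k(t/h)/h$. Our kernels on $\mathbb R^d$ are defined by
$$\int K\varphi=\mathbb E\int k_h(t)\varphi(t\omega)\,dt$$
for one of two choices of a random vector $\omega$. Below, $c_j$ is the volume of the unit ball in $\mathbb R^j$, with $c_0=1$.

*Needles.* For a unit vector $e$ and $0<\varepsilon\le1$, take $\omega=e+\varepsilon B$, where $B$ is uniform on the unit ball of $e^\perp$. For $z\perp e$ this gives
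$$K_{e,\varepsilon}(te+z)=\frac{k_h(t)\,1\{|z|\le t\varepsilon\}}{c_{d-1}(t\varepsilon)^{d-1}}.\tag{9}$$

*Fans* ($d\ge2$). Let $e,v$ be unit vectors, let $\alpha>0$ be the sine of the angle between them, and let $p>0$. Take $\omega=(1-q)e+qv+\delta B$. Here $q$ has density $(1+p)/(1+pq)^2$ on $[0,1]$, and $B$ is independent of $q$ and uniform on the unit ball of $\{e,v\}^\perp$. For $0\le q\le1$ and $z\perp e,v$ this gives
$$K_{e,v,p}\big(t(1-q)e+tqv+z\big)=\frac{k_h(t)(1+p)}{t\alpha(1+pq)^2}\cdot\frac{1\{|z|\le t\delta\}}{c_{d-2}(t\delta)^{d-2}},\tag{10}$$
and the kernel vanishes elsewhere.

We write $f_n(y;K)$ for the average of $K(X_i-y)$ over the sample, or over the subsample in use, and put
$$F(y;K)=\mathbb Ef_n(y;K)=\mathbb E\int k_h(t)f(y+t\omega)\,dt .$$

## 3 Toward an upper bound without symmetry

We begin with the expectations. A fan has angular width about $\alpha/p$. Part (iii) below shows that this width may greatly exceed $\delta$ as soon as the single direction $v$ is nearly flat. The directions between $e$ and $v$ need not be flat, because the weight in (10) makes their slopes enter with a favourable sign.

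**Proposition 1** Assume $\mathcal F$, $\mathcal K$ and $\mathcal H$, and let $y=\theta+\rho e$ with $\rho>0$.

(i) For every needle or fan $K$, we have $|F(\theta;K)-f(\theta)|\le C\delta^2$.

(ii) $F(y;K_{e,\varepsilon})\le f(\theta)-\frac12g(\rho e)+C(\rho\varepsilon+\delta^2)$.

(iii) There is a constant $\eta>0$ such that, for $\rho\le\eta h$ and $p\ge1/\eta$,
$$F(y;K_{e,v,p})\le f(\theta)-\frac b4\rho^2+C\Big(\rho\delta+\delta^2+\frac{\rho A_1(v)}p+\frac{\alpha\rho^2}{hp}\Big).$$

**Proof** Part (i) follows from (5), (7) and $h^s=\delta^2$.

For (ii), note that $f(y+t\omega)=f(\theta+(\rho+t)\omega)+O(\rho\varepsilon)$. By (7),
$$\int k_h(t)A_j((\rho+t)\omega)\,dt=A_j(\rho\omega).$$
Hence, for $\rho$ below a small constant $\rho_0$,
$$f(\theta)-F(y;K_{e,\varepsilon})=g(\rho e)+O(\rho\varepsilon+\rho^s+h^s).$$
The term $O(\rho^s)$ is at most $g(\rho e)/2$ by (4). For $\rho>\rho_0$ we use $F(y;K_{e,\varepsilon})=f(y)+O(h)$ and (4).

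For (iii), condition on $B$ and put
$$e'=e+\delta B,\quad v'=v+\delta B,\quad \omega(q)=(1-q)e'+qv',$$
$$a_j(q)=A_j(\omega(q)),\quad \pi(q)=\frac p{(1+pq)^2},\quad\kappa=1+\frac\rho t .$$
Replacing $y$ by $\theta+\rho e'$ costs $O(\rho\delta)$, and $\rho e'+t\omega(q)=t\kappa\,\omega(q/\kappa)$. By (5) and the substitution $q\mapsto\kappa q$, the conditional value of $f(\theta)-F$ is therefore
$$(1+1/p)(I_1-I_2)+O(\rho\delta+\delta^2),$$
where
$$I_1=\sum_{j=1}^m\int k_h(t)\,t^j\int_0^1a_j(q)\,\kappa^{j+1}\pi(\kappa q)\,dq\,dt$$
and $I_2$ is the same expression with $q$ running over $[1/\kappa,1]$.

For a smooth function $\Phi$ and $1\le j\le m$, Taylor's formula and (7) give
$$\int k_h(t)\,t^j\,\Phi(1+\rho/t)\,dt=\frac{\rho^j}{j!}\int k_h(t)\,\Phi^{(j)}(\kappa_t)\,dt\tag{11}$$
with some $\kappa_t\in[1,1+\rho/h]$. We also have
$$\frac{\partial^j}{\partial\kappa^j}\,\frac{\kappa^{j+1}}{(1+z\kappa)^2}=\frac{(j+1)!\,\kappa}{(1+z\kappa)^{j+2}},$$
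as is seen by expanding both rational functions in powers of $z$. On $[1,1+\rho/h]$ the right side varies by a factor $1+O(\rho/h)$, uniformly in $z\ge0$. It follows that
$$I_1=\sum_{j=1}^m\rho^j\int_0^1a_j(q)W_j(q)\big(1+O(\rho/h)\big)dq,\qquad W_j(q)=\frac{(j+1)p}{(1+pq)^{j+2}}.$$

Each $W_j$ is a probability density on $(0,\infty)$. Moreover $a_1\ge0$ and $W_1\ge\frac23W_2$. For small $\eta$ we thus obtain
$$I_1\ge\frac19\int_0^1\big(3\rho a_1+9\rho^2a_2\big)W_2\,dq-C\rho^3/h .$$
The bracket equals $g(3\rho\omega(q))+O(\rho^{s\wedge3})$. We now use (4), the inequality $|\omega(q)|^2\ge1-4q$, and $\int_0^1(1-4q)W_2\,dq\ge1-C/p$. For small $\eta$ they yield $I_1\ge b\rho^2/2$.

In $I_2$ we undo the substitution and the expansion, which gives
$$I_2=\int k_h(t)\int_1^\kappa g\big(t(\kappa-q)e'+tqv'\big)\pi(q)\,dq\,dt+O(h^s).$$
Put $\beta=\langle e,v\rangle$. We have $|e'-\beta v'|\le\alpha+2\delta$, $t(\kappa-q)\le\rho$ and $\int_1^\kappa\pi\le\rho/(hp)$. Replacing $e'$ by $\beta v'$ therefore costs $O((\alpha+\delta)\rho^2/(hp))$. The argument of $g$ is then a positive multiple of $v'$, so that up to $O(h^s)$ the integral equals
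$$\sum_{j=1}^m A_j(v')\int k_h(t)t^j\Phi_j(\kappa)\,dt,\qquad\Phi_j(\kappa)=\int_1^\kappa(\beta(\kappa-q)+q)^j\pi(q)\,dq .$$
On $[1,2]$ we have $\Phi_j^{(j)}=O(1/p)$. By (11) the sum is $O((\rho A_1(v')+\rho^2)/p)$. Since $A_1(v')\le A_1(v)+L\delta$, and $C\rho^2/p\le b\rho^2/4$ for small $\eta$, part (iii) follows. $\square$

For the stochastic errors we use a known maximal inequality. Consider finitely many functions $\varphi$ from a VC-subgraph class. Suppose that each is bounded in modulus by $U$ and vanishes off a set of volume $V$. Suppose also that all of them vanish off one common set of volume $\Lambda V$, where $\Lambda\ge3$. Then, for $n'$ observations from a density bounded by $L$,
$$\mathbb E\max_\varphi\Big|\frac1{n'}\sum_i\varphi(X_i)-\mathbb E\varphi(X_1)\Big|\le CU\Big(\sqrt{\frac{V\log\Lambda}{n'}}+\frac{\log\Lambda}{n'}\Big).\tag{12}$$
This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), with $U$ times the indicator of the common set as envelope. Its constant depends only on $L$ and the VC index. The translates of (9) and (10), and their restrictions to intervals of $q$, form semialgebraic families. These are VC-subgraph classes of bounded index (Stengle and Yukich, 1989).

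Let $\mathbb G=\delta^2\mathbb Z^d\cap[-1,1]^d$, and let $\theta^\circ\in\mathbb G$ be nearest to $\theta$. Since $F(\cdot\,;K)$ is $C$-Lipschitz, Proposition 1 remains valid when the kernels are placed at $\theta^\circ$ and $y=\theta^\circ+\rho e$. By (4),
$$g(y-\theta^\circ)\ge c|y-\theta^\circ|^2\qquad(y\in\mathbb G).\tag{13}$$
Write $e_{xy}=(y-x)/|y-x|$. The precise version of (2) is a maximizer $\theta_n$ over $\mathbb G$ of
$$T(y)=\min_{x\in\mathbb G\setminus\{y\}}f_n(y;K_{e_{xy},\delta}).$$

**Proposition 2** Under $\mathcal F$, $\mathcal K$ and $\mathcal H$,
$$\mathbb E|\theta_n-\theta|\le C\delta(\log n)^{1/4},\qquad\mathbb E|T(\theta_n)-f(\theta)|\le C\delta^2(\log n)^{1/2}.$$
If $d=1$, then $\mathbb E|\theta_n-\theta|\le C\delta$.

**Proof** Let $Z$ be the largest value of $|f_n-F|$ among the estimates used. By (8) and (12), with $V\asymp V_0$, $U\asymp1/V_0$ and $\Lambda\le Cn$, we have $\mathbb EZ\le C\delta^2\sqrt{\log n}$. Proposition 1 and (13) give
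$$T(\theta^\circ)\ge f(\theta)-C\delta^2-Z,\qquad T(y)\le f(\theta)-c|y-\theta^\circ|^2+C\delta^2+Z .$$
Hence $|\theta_n-\theta^\circ|^2$ and $|T(\theta_n)-f(\theta)|$ are both at most $C(\delta^2+Z)$.

For $d=1$, let $Z'$ be the corresponding maximum over $|y-\theta^\circ|\le h$. Now $\Lambda\le C$, so $\mathbb EZ'\le C\delta^2$. Distinguishing whether or not $|\theta_n-\theta^\circ|\le h$, we find
$$|\theta_n-\theta^\circ|\le C(\delta^2+Z')^{1/2}+C(\delta^2+Z)/h .$$
By (8) the expectation is $O(\delta)$. $\square$

For $d\ge2$ the logarithm comes from the number of directions. We remove it by a dichotomy. If the remaining candidates lie close to a line, few directions have to be examined. If they do not, one of them supplies a nearly flat direction $v$, and the resulting fans have a smaller variance.

**Proposition 3** Let $d\ge2$. There is an estimator with $\mathbb E|\hat\theta_n-\theta|\le C\delta$ for all $f\in\mathcal F(\infty)$.

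**Proof** *Construction.* We work with a level $\lambda$, which is a power of two, and a set $S\subset\mathbb G$. We start with $S=\mathbb G$ and the smallest $\lambda$ for which $\lambda\delta^2\ge L$. Half of the sample is reserved for the final step. Each level receives its own block of $\lfloor n/(8\sqrt\lambda)\rfloor$ of the other observations.

Let $\lambda_0$ be a large constant. If $\lambda\le\lambda_0$ or $S$ is a singleton, output a point of $S$. Otherwise let $w$ be the smallest radius of a cylinder around a line that contains $S$, and proceed as follows.

*Thinning*, if $\lambda>(\log n)^8$ or $w\le\lambda^2\delta^2$. Using the block of this level, put
$$T(y)=\min_{x\in S\setminus\{y\}}f_n(y;K_{e_{xy},\varepsilon_{xy}}),\qquad\varepsilon_{xy}=\min\Big(1,\frac{\sqrt\lambda\,\delta^2}{|y-x|}\Big).$$
Keep the $y\in S$ with $T(y)\ge\max_ST-\lambda\delta^2/8$, and pass to level $\lambda/2$.

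*Final step*, in the remaining case. Put $R=w/\delta^2>\lambda^2$ and $J=\log R$. For $x,y\in S$ with $|x-y|\ge\delta$, choose $y'\in S$ at distance at least $w$ from the line through $x$ and $y$. Such a point exists by the definition of $w$. Let $K_{xy}$ be the fan with
$$e=e_{xy},\qquad v=e_{xy'},\qquad p=\alpha/(J\delta).$$
Output a maximizer over $y\in S$ of $\min_xf_n(y;K_{xy})$, with $\min\emptyset=\infty$.

Call a level *good* if $\theta^\circ\in S$ and $g(y-\theta^\circ)\le\lambda\delta^2$ for all $y\in S$. The first level is good. At a good level, (13) gives
$$\operatorname{diam}S\le C\sqrt\lambda\,\delta,\tag{14}$$
which is $o(h/\log n)$ when $\lambda\le(\log n)^8$. We analyse one step from a good level, conditionally on the earlier blocks. Again $Z$ is the largest value of $|f_n-F|$ in that step.

*Analysis of thinning.* By (14), $\varepsilon_{xy}\ge c\delta$. Group the pairs according to $\varepsilon_{xy}\asymp\varepsilon=2^i\delta$, $i\ge0$. Within a group, $V\asymp2^{i(d-1)}V_0$ and $U\asymp1/V$.

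If $\lambda>(\log n)^8$, we use $\Lambda\le Cn$. Otherwise the component of $e_{xy}$ orthogonal to the axis of the cylinder is at most $\min(1,2w/|y-x|)\le C\lambda^{3/2}\varepsilon$. All supports of the group then lie in a cylinder of length $Ch$ and radius $C\lambda^2h\varepsilon$, so that $\Lambda\le C\lambda^{2d}$.

In both cases $\log\Lambda\le C\lambda^{1/8}$. Summing (12) over $i$, and using $\lambda\le C\delta^{-2}$, we get
$$\mathbb EZ\le C\lambda^{5/16}\delta^2 .$$
Put $D=Z+C\sqrt\lambda\,\delta^2$. Proposition 1 gives
$$T(\theta^\circ)\ge f(\theta)-D,\qquad T(y)\le f(\theta)-\tfrac12g(y-\theta^\circ)+D\quad(y\in S).$$
If $D\le\lambda\delta^2/16$, then $\theta^\circ$ is kept, and every point kept satisfies
$$g(y-\theta^\circ)\le4D+\lambda\delta^2/4\le\lambda\delta^2/2 .$$
For large $\lambda_0$, Markov's inequality shows that the next level fails to be good with probability at most $C\lambda^{-11/16}$.

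*Analysis of the final step.* We have $\alpha\ge w/|y'-x|$. By (14) and $\lambda<\sqrt R$,
$$p\ge\frac{cR}{\sqrt\lambda\,J}\ge\frac{cR^{3/4}}{\log R}\ge\frac1\eta$$
if $\lambda_0$ is large. Split each fan into the pieces $2^i\le1+pq<2^{i+1}$, $i\ge0$. By (10), for the $i$th pieces we may take
$$U=\frac{C4^{-i}}{JV_0},\qquad V=C2^iJV_0 .$$
On these pieces $q\alpha\le2^{i+1}J\delta$, and the component of $e_{xy}$ orthogonal to the axis is at most $2w/\delta=2R\delta$. Their supports therefore lie in one cylinder of length $Ch$ and radius $Ch\delta(R+2^iJ)$. Thus $\log\Lambda\le C(i+J)$, and (12) yields
$$\mathbb EZ\le C\sum_{i\ge0}\Big(2^{-3i/2}\delta^2\sqrt{\frac{i+J}J}+4^{-i}\delta^4\,\frac{i+J}J\Big)\le C\delta^2 .$$

Suppose that the output $y$ has $\rho=|y-\theta^\circ|\ge\delta$, and consider the fan $K_{xy}$ with $x=\theta^\circ$. The level is good, so (5) and (14) give $A_1(v)|y'-x|\le C\lambda\delta^2$. Since $J\le C\log n$, it follows that
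$$\frac{\rho A_1(v)}p\le C\rho\delta\,\frac{\lambda J}R\le C\rho\delta,\qquad\frac{\alpha\rho^2}{hp}=\rho\delta\,\frac{J\rho}h\le\rho\delta .$$
By Proposition 1(iii), the criterion at $y$ is at most $f(\theta)-b\rho^2/4+C\rho\delta+Z$. By Proposition 1(i), the criterion at $\theta^\circ$ is at least $f(\theta)-C\delta^2-Z$. Hence $\rho^2\le C(\delta^2+Z)$. This also holds if $\rho<\delta$, and so $\mathbb E\rho\le C\delta$.

*Conclusion.* The sets $S$ decrease. If the first failure occurs in the thinning at level $\lambda$, the error is therefore still at most $C\sqrt\lambda\,\delta$. Summing over the powers of two,
$$\mathbb E|\hat\theta_n-\theta|\le C\delta\Big(\sqrt{\lambda_0}+\sum_\lambda\lambda^{1/2-11/16}\Big)\le C\delta.\qquad\square$$

## 4 Toward a minimax result

Under symmetry we can use wide kernels. The odd part of $f$ about the true mode then has no term of degree zero or one, whereas about a wrong centre one of these terms appears. Put $\sigma_*=n^{-1/(2s+d)}$.

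**Proposition 4** There is an estimator, not depending on $a$, such that $\mathbb E|\tilde\theta_n-\theta|\le C(a+\sigma_*^{s-1})$ for all $a\geq 0$ and $f\in\mathcal F(a)$.

**Proof** Fix an integer $\ell$ with $\ell(s/2-1)>1$. For $i=0,1$ choose $k_i\in C_c^\infty(1,2)$ with
$$\int t^jk_i(t)\,dt=1\{j=i\}\qquad(-\ell\le j\le m).$$
For a smooth odd function $\psi$ on the unit sphere, put
$$K(x)=k_i(|x|)\,|x|^{1-d}\psi(x/|x|),\qquad G_\sigma(y)=\sigma^{-i}\int K(x)f(y+\sigma x)\,dx .$$
The kernel $K$ annihilates even functions. It also annihilates distributions on $\mathbb R^d\setminus\{0\}$ that are homogeneous of an integer degree in $[-\ell,m]$ other than $i$.

*Expansion.* Let $\sigma$ be small and $|z|\le\sigma$. In
$$\int K(x)A_j(z+\sigma x)\,dx=\sigma^j\int K(x-z/\sigma)A_j(x)\,dx$$
we expand $K$ to order $\ell$. The term of order $l$ pairs $K$ with $(z\cdot\nabla)^lA_j$, which has degree $j-l$. So only $l=j-i$ survives. After division by $\sigma^i$, the terms with $l\ge2$ are $O(|z|^2)$. The term with $l=0$ occurs only for $i=j=1$, and it is $O(a)$ by (6). Consequently
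$$G_\sigma(\theta+z)=\int A_{i+1}\,(z\cdot\nabla K)+O\big(a+\sigma^{s-1}+|z|^2+(|z|/\sigma)^{\ell+1}\big).\tag{15}$$

*Nondegeneracy.* On the sphere, $A_2(u)$ differs by $O(t^{(s\wedge3)-2})$ from $(g(tu)-tA_1(u))/t^2$, which is $2L/t$-Lipschitz. By the Arzelà–Ascoli theorem, the pairs $(A_1,A_2)$ arising from $\mathcal F(\infty)$ therefore have compact closure in the uniform norm. Each pair in the closure satisfies $A_1\ge0$ and
$$tA_1(u)+t^2A_2(u)\ge bt^2-Ct^{s\wedge3}\qquad(|u|=1,\ 0<t\le1).\tag{16}$$

Suppose that, for such a pair and a unit vector $z$, the integral in (15) vanishes for both $i$ and all odd $\psi$. Then the even parts of $A_1$ and $A_2$ have zero distributional derivative in the direction $z$ away from the origin. Being continuous, they are constant on the ray through $z$, and by homogeneity they vanish there. Thus $A_1(\pm z)=0$ and $A_2(z)+A_2(-z)=0$. But (16) then gives $A_2(\pm z)\ge b$, a contradiction.

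By compactness we can fix finitely many kernels for which the vector of integrals in (15) has norm at least $c|z|$, for all $f\in\mathcal F(\infty)$. From now on $G_\sigma$ denotes the corresponding vector. By the choice of $\ell$, for small $\sigma$ and $|z|\le2\sigma^{s/2}$,
$$|G_\sigma(\theta)|\le C(a+\sigma^{s-1}),\qquad|G_\sigma(\theta+z)|\ge c|z|-C(a+\sigma^{s-1}).\tag{17}$$

*The estimator.* Let $G_{n,\sigma}(y)$ have the components $(n\sigma^{d+i})^{-1}\sum_{l=1}^nK((X_l-y)/\sigma)$, and put
$$Z_\sigma=\sup_{|y-\theta|\le\sigma}|G_{n,\sigma}(y)-G_\sigma(y)| .$$
Apply Rosenthal's inequality to this process and to its gradient in the variable $y/\sigma$, and then Sobolev's inequality. For every fixed $q>\max(d,2)$ and $\sigma_*\le\sigma\le1$ this gives
$$(\mathbb EZ_\sigma^q)^{1/q}\le C_q(n\sigma^{d+2})^{-1/2}\le C_q\sigma^{s-1}.\tag{18}$$

Let $y_0$ be the centre of the fullest cell of a histogram on $[-1,1]^d$ with side of order $n^{-1/(4d)}$. By Hoeffding's inequality, (3) and (4), we have $|y_0-\theta|\le n^{-1/(9d)}$ with probability $1-O(1/n)$.

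Take $\sigma_j=2^{-j}\sigma_0$ and $\varrho_j=\sigma_j^{s/2}$. Here $\sigma_0$ is of the order of a small negative power of $n$, chosen so that $\varrho_0\ge n^{-1/(9d)}$ and $\sigma_{j_*}=\sigma_*$ for some $j_*\geq0$. Let $y_{j+1}$ minimize $|G_{n,\sigma_j}|$ over the closed ball of radius $\varrho_j$ around $y_j$, and put $\tilde\theta_n=y_{j_*+1}$.

If $|y_j-\theta|\le\varrho_j$, then (17) gives
$$|y_{j+1}-\theta|\le C_1(a+\sigma_j^{s-1}+Z_{\sigma_j}).\tag{19}$$
Since $s-1>s/2$, (18) with a large $q$ shows that, with probability $1-O(1/n)$,
$$C_1(\sigma_j^{s-1}+Z_{\sigma_j})\le\varrho_{j+1}/2\qquad\text{for all }j\le j_*.$$
On these events the bound $|y_j-\theta|\le\varrho_j$ propagates as long as $\varrho_{j+1}\ge2C_1a$. If this last condition first fails at some $j\le j_*$, then all later iterates lie within $C\varrho_j=O(a)$ of $\theta$. Otherwise (19) applies at $j_*$. As $\tilde\theta_n$ is bounded, (18) completes the proof. $\square$

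For the lower bound we put a faint kink on a sharp ridge and slide it along the ridge. Apart from normalization, this changes the density only in a very thin set.

**Proposition 5** Let $L\ge L_0(d,s,b)$, and let $e_1$ be the first coordinate vector. There are a constant $c_*>0$ and densities $f_\tau\in\mathcal F(C\tau)$, $0\le\tau\le c_*\delta$, with modes $\theta_\tau=\tau e_1$, such that $f_0$ is even and the laws of the sample under $f_0$ and $f_\tau$ have total variation distance at most $1/4$.

**Proof** The constants in this proof do not depend on $L$. Fix an even, compactly supported $C^\infty$ density $f_*$ with
$$f_*(0)-f_*(x)\ge4b\min(|x|^2,1).$$
A sufficiently concentrated radial bump will do. Choose $0<r\le\min(1,f_*(0))/16$ such that $f_*\ge f_*(0)/2$ and $\nabla^2f_*\le-4bI$ on $\{|x|\le2r\}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

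Let $\nu$ be a norm on $\mathbb R^2$ whose unit ball is $[-1,1]^2$ with the corners rounded smoothly and symmetrically, so that $\nu(\xi,\zeta)=|\zeta|$ for $|\xi|\le|\zeta|/2$. Write $x=(x_1,x')$, with $x'=0$ if $d=1$, and define
$$N(x)=\nu(\delta x_1,|x'|),\qquad N_\tau(x)=N\big(x-\tau\chi(|x-\theta_\tau|/h)\,e_1\big),$$
$$\tilde f_\tau(x)=f_*(x)-\chi(|x|/r)N_\tau(x),\qquad f_\tau=\tilde f_\tau\Big/\int\tilde f_\tau .$$
The function $N$ is a norm with $N(e_1)=\delta$ and $\delta|x|/2\le N(x)\le2|x|$. Hence $f_*/2\le\tilde f_\tau\le f_*$, and (3) holds for large $L$.

*Condition (4).* If $|z|\le h$, then $N_\tau(\theta_\tau+z)=N(z)$. For small $c_*$,
$$\tilde f_\tau(\theta_\tau)-\tilde f_\tau(\theta_\tau+z)\ge2b|z|^2-C\tau|z|+\delta|z|/2\ge2b|z|^2 .$$
If $|z|>h$, the same difference is at least $4b\min(|\theta_\tau+z|^2,1)-C\tau^2$. This suffices because $\tau=o(h)$.

*Condition (5).* For $|u|=1$ and $t>0$,
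$$N_\tau(\theta_\tau+tu)=tN(u+\xi(t)e_1),\qquad\xi(t)=\tau\,\frac{1-\chi(t/h)}t .$$
Consider the function $\xi\mapsto N(u+\xi e_1)$ on $|\xi|\le1/4$. Its derivatives vanish unless $|u'|\le2\delta|u_1+\xi|$, and in that case $|u_1+\xi|\ge1/2$. By the homogeneity of $\nu$, each derivative of order $i\ge1$ is then $\delta^i\,O(\delta^{1-i})=O(\delta)$.

Moreover, $\xi(t)$ vanishes for $t\le h$, and $\xi^{(i)}(t)=O(\tau t^{-1-i})$. The function $t\mapsto N_\tau(\theta_\tau+tu)-tN(u)$ therefore has $i$th derivative
$$O(\delta\tau h^{-i})=O(h^{s-i})\qquad(0\le i\le m+1).$$
The cases $i=m$ and $i=m+1$ bound the Hölder constant of order $s-m$ of its $m$th derivative. So $f_\tau$ is uniformly of Hölder class $s$ along the rays from $\theta_\tau$, which gives (5).

*Condition (6).* We have $A_1(u)=(N(u)-u\cdot\nabla f_*(\theta_\tau))/\int\tilde f_\tau$. Its largest asymmetry is of exact order $\tau$.

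*Distance.* We have $|N_\tau-N|\le\delta\tau$, and the difference vanishes unless $|x|\le3h$ and $|x'|\le8\delta h$. On this set the densities are bounded below. Hence
$$\int\Big(\sqrt{\tilde f_\tau}-\sqrt{\tilde f_0}\Big)^2\le C\delta^2\tau^2V_0\le Cc_*^2/n .$$
Normalization changes this bound only by a constant factor. The squared Hellinger distance of the $n$-fold products is thus at most $Cc_*^2$, and we take $c_*$ small. $\square$

Combining these propositions, we obtain the main result.

**Theorem** Let $d\ge1$, $s>2$, $b>0$ and $L\ge L_0(d,s,b)$. There are constants $c,C,n_0>0$, depending only on $d,s,L,b$, such that for all $n\ge n_0$ and all $a\in[0,\infty]$,
$$c\,r_n(a)\le\inf_{\hat\theta}\ \sup_{f\in\mathcal F(a)}\mathbb E_f|\hat\theta-\theta|\le C\,r_n(a),$$
where the infimum is over all estimators and
$$r_n(a)=\min\big\{a+n^{-(s-1)/(2s+d)},\ n^{-s/((d+3)s+2d)}\big\}.$$

**Proof** The upper bound follows from Propositions 2, 3 and 4.

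For the lower bound we use Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). If two densities in the class have modes at distance $\tau$, and their sample laws have total variation distance at most $1/4$, then the minimax risk is at least $3\tau/8$. Proposition 5 with $\tau=c\min(a,\delta)$ gives a lower bound of order $\min(a,\delta)$.

Next take the classical pair $f_*$ and $f_*(x)+c\,\sigma_*^{s-1}x_1\chi(|x|/\sigma_*)$. The perturbation has integral zero, bounded Hölder norm of order $s$, and $C^2$ norm tending to zero. So both densities lie in $\mathcal F(0)$. The second mode solves $\nabla f_*(x)=-c\,\sigma_*^{s-1}e_1$, and thus lies at a distance of order $\sigma_*^{s-1}$ from the first. The squared Hellinger distance is $O(c^2\sigma_*^{2s+d})=O(c^2/n)$. For small $c$ this gives a lower bound of order $\sigma_*^{s-1}$.

Since $\min(a,\delta)+\sigma_*^{s-1}\ge r_n(a)$, the theorem follows. $\square$

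**Remarks** (a) We have $\sigma_*^{s-1}=o(\delta)$, because $(d+1)s^2-3s-2d>0$ for $s>2$. Lack of symmetry therefore always costs a power of $n$. As $s\to\infty$, the two exponents tend to $1/2$ and $1/(d+3)$.

(b) The densities in the lower bound are of Hölder class $s$ along every ray from the mode. They are also strongly concave on $\{|x|\le r\}$. Indeed, $N$ is a supremum of linear forms whose first coefficient is at most $\delta$ in modulus, so $N_\tau$ is a supremum of functions with Hessian $O(\delta\tau/h^2)=o(1)$. Adding these two requirements to the class does not change the rate.

(c) For $\tau=c_*\delta$, the heights $f_0(0)$ and $f_\tau(\theta_\tau)$ differ by at least $c\delta^2$, since the normalizing constants differ by $O(\delta^2h)$. With Proposition 2, the minimax risk for the height of the peak over $\mathcal F(\infty)$ lies between $c\delta^2$ and $C\delta^2\sqrt{\log n}$.

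(d) We have not used the asymptotic normality result of Ziegler (2003). Its proof relies on the locally uniform consistency of the second derivative of the ordinary kernel estimator, formula (23) there. That formula overlooks the term $(f'(\theta+0)-f'(\theta-0))h^{-1}K((x-\theta)/h)$ in the expectation. The condition $K(0)=0$ removes this term at $x=\theta$, but not uniformly near $\theta$. The case $a=0$ of our theorem confirms, at the level of rates, his view that symmetry can replace smoothness at the peak.

(e) Our estimators use $s$, and those of Propositions 3 and 4 also use $L$ and $b$. Adaptation to $s$ and limit distributions are not treated here.

## 5 Testing for the location or the symmetry of a peak

Assume the conditions of the theorem and let $0<\gamma<1/4$. Let $\hat\theta_n$ have risk at most $C\delta$ over $\mathcal F(\infty)$. For a preassigned point $x_0$, consider the hypothesis $H_0:\theta=x_0$ and the rule
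$$\text{reject }H_0\quad\text{if}\quad|\hat\theta_n-x_0|>C\delta/\gamma .$$
By Markov's inequality this test has level $\gamma$ over the whole class, and power at least $1-\gamma$ whenever $|\theta-x_0|>2C\delta/\gamma$. Equivalently, the ball of radius $C\delta/\gamma$ around $\hat\theta_n$ is a confidence region that needs no symmetry.

The order $\delta$ cannot be improved. Take $x_0=0$ and $\tau=c_*\delta$ in Proposition 5. Every test that rejects with probability at most $\gamma$ under $f_0$ rejects with probability at most $\gamma+1/4$ under $f_\tau$.

One might hope to test for symmetry first, and to use the faster rate of Proposition 4 if symmetry is accepted. The same pair rules this out. The density $f_0$ is exactly symmetric, while $f_\tau$ has an asymmetry of order $\delta$, and no test separates them reliably. Any confidence region with coverage $1-\gamma$ over $\mathcal F(\infty)$ contains both $0$ and $\theta_\tau$ with $f_0$-probability at least $3/4-2\gamma$. Its expected diameter is therefore at least $c\delta$ even at the symmetric density $f_0$. A confidence region can thus attain the classical rate at all symmetric peaks only by giving up coverage at some asymmetric ones.

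## References

Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.* **16** 2774-2795.

Bengs, V. and Holzmann, H. (2019). Adaptive confidence sets for kink estimation. *Electron. J. Statist.* **13** 1523-1579.

Cheng, M.-Y. and Raimondo, M. (2008). Kernel methods for optimal change-points estimation in derivatives. *J. Comput. Graph. Statist.* **17** 56-75.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564-1597.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Eddy, W.F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870-882.

Ehm, W. (1996). Adaptive kernel estimation of a cusp-shaped mode. In: *Applied Mathematics and Parallel Computing*, 109-120, Physica-Verlag, Heidelberg.

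Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350-372.

Herrmann, E. and Ziegler, K. (2004). Rates of consistency for nonparametric estimation of the mode in absence of smoothness assumptions. *Statist. Probab. Lett.* **68** 359-368.

Katkovnik, V., Egiazarian, K. and Astola, J. (2006). *Local Approximation Techniques in Signal and Image Processing*. SPIE Press, Bellingham.

Klemelä, J. (2005). Adaptive estimation of the mode of a multivariate density. *J. Nonparametric Statistics* **17** 83-105.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737-761.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065-1076.

Paul, M. and Kuchibhotla, A.K. (2025). Finite sample valid confidence sets of mode. arXiv:2503.23711.

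Romano, J.P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629-647.

Stengle, G. and Yukich, J.E. (1989). Some new Vapnik-Chervonenkis classes. *Ann. Statist.* **17** 1441-1446.

Tsybakov, A.B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission* **26** 31-37.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Ziegler, K. (2003). On kernel estimation of curves with non-smooth peaks. Preprint M 03/13, Institut für Mathematik, Technische Universität Ilmenau.
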